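# Optimal Bagging by Design (within a Constant of Fisher's Bound)

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging averages $m$ predictors, each trained on $b$ out of $N$ samples. Papakonstantinou, Xu, and Cao (2014) replaced the random training sets by an approximate combinatorial design and asked for the optimal method of this kind. We construct exactly optimal designs. For every rational sampling rate $p=b/N$ there is a constant $C_p$ with the following property. Whenever $N\ge C_pm$, a deterministic polynomial-time algorithm finds $m$ training sets in which the usage counts of the samples differ by at most one, and so do the pairwise intersection sizes. Such a design minimizes the mean square error for all learners and distributions at once. The range is optimal up to the constant.

Consequently, at every fixed rational block density, the divisibility conditions suffice for balanced incomplete block designs down to a constant multiple of Fisher's lower bound. In particular, Hadamard designs of every order exist once the index is multiplied by an absolute constant.

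## Introduction

Bagging (Breiman 1996) draws its training sets, or bootstraps, from one limited pool. The bootstraps therefore overlap, and the predictors are correlated. Papakonstantinou, Xu, and Cao (2014) measure the resulting loss against *ideal-bagging*, where the bootstraps are independent. They set out to make every pairwise intersection as small as possible, and found that the known exact designs have unsuitable parameters. Their greedy algorithm minimizes the *average* intersection, while individual intersections still fluctuate.

**Toy example** Take six samples with independent uniform $\pm1$ labels and four bootstraps of size three. Given labels $y_1,y_2,y_3$, let the learner output $y_1y_2+y_1y_3+y_2y_3$. Random bootstraps exceed the mean square error of ideal-bagging by $9/20$. The design $123,456,124,356$ has the least possible average intersection, and its excess is $1/4$. The design $123,145,246,356$ has the same average, but all its intersections are equal, and its excess is $0$.

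Call a design *perfect* if the usage counts of the samples differ by at most one and the pairwise intersection sizes differ by at most one. A classical convexity argument shows that perfect designs are optimal. The problem is whether they exist. Already for $b=N/2$, with $m$ proportional to $N$, this is a question of the same kind as the Hadamard conjecture.

**Theorem 1** (informal statement). *At every fixed rational sampling rate, perfect designs exist and can be constructed efficiently for all $m$ up to a constant fraction of $N$.*

**Theorem 2** (informal statement). *In that range, one data-independent design has the least mean square error for every learner and every distribution.*

For large $N$ there is no perfect design with $m>2N$, so only the constant in Theorem 1 can be improved.

In statistics, this is the problem of minimum variance designs for incomplete U-statistics (Blom 1976; Lee 1982). Kong and Zheng (2021) give asymptotically efficient constructions. Miglioli and Awan (2025) construct exact optima for $b=2$, and describe the general problem as a difficult combinatorial one. Transposed perfect designs are essentially the regular graph and nearly balanced designs of John and Mitchell (1977) and Cheng and Wu (1981).

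When all usage counts agree and all intersections agree, the transpose is a balanced incomplete block design on $v=m$ points with $N$ blocks of size $k=pv$. Fisher (1940) showed that it needs at least $v$ blocks. The existence theorems of Wilson (1975) and Keevash (2014) require $v$ to be much larger than $k$. For arbitrary $k$, Kuperberg, Lovett, and Peled (2017) show nonconstructively that divisibility suffices from $v^c$ blocks onward, for a large constant $c$. The classical families with $O(v)$ blocks need special values of $v$, tied to prime powers or known Hadamard matrices (Colbourn and Dinitz 2007). We obtain $O(v)$ blocks for all $v$ for which $pv$ is an integer. To our knowledge this is new even for $p=1/2$.

A heuristic count suggests that random constructions cannot reach this range. There are at most $2^{mN}$ candidate designs, and a random one satisfies the roughly $m^2/2$ equations with probability about $N^{-m^2/4}$. This predicts no solutions when $N=o(m\log m)$.

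Our construction is recursive. We inflate a perfect design on fewer bootstraps and complete it with arrays from finite fields. These arrays have blank entries, which can be filled freely without affecting the other intersections. We use the blanks to attach the bootstraps left over by the inflation and to correct all rounding errors. The recursive call keeps the same number of samples per bootstrap, so no loss accumulates across levels.

Several ingredients are known. The arrays are generalized conference matrices (Paley 1933; Berman 1978). Joining Paley matrices through a Goldbach-type theorem appears in (de Launey and Gordon 2001). The switches come from integral designs (Graver and Jurkat 1973; Wilson 1973). Inflating points and adjoining a few more is standard in recursive design theory.

## Notation and terminology

Fix $p=a/q\in(0,1)$ in lowest terms and put $\sigma^2=p(1-p)$. Constants in $O(\cdot)$ depend only on $p$. Throughout, $m\ge2$, $q\mid N$ and $b=pN$.

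A *design* is an $m\times N$ zero-one matrix $A$ with all row sums $b$. Its rows, numbered $0,\dots,m-1$, are the bootstraps $L_i$, and its columns are the samples. We write $G=AA^{\mathsf T}$, so $G_{ij}=|L_i\cap L_j|$.

A *pattern* on a set $W$ of rows is a vector in $\{0,1\}^W$. It is *legal* if its weight is $\lfloor p|W|\rfloor$ or $\lceil p|W|\rceil$. Thus a design is perfect when its columns are legal and the off-diagonal entries of $G$ differ by at most one.

Let $f$ be the fractional part of $pm$ and let $V=f(1-f)$. The *surplus* $\eta$ of a column is its weight minus $pm$. If all columns are legal, then $\sum\eta=0$ and $\sum\eta^2=NV$. The average intersection is then

$$\mu=p^2N-\sigma^2\rho,\qquad \rho=\rho(m,N)=\frac{N}{m-1}\Big(1-\frac{V}{m\sigma^2}\Big).\tag{1}$$

If $pm\le1$, disjoint bootstraps form a perfect design. If $pm\ge m-1$, so do bootstraps with disjoint complements. Otherwise we call $m$ *proper*. For proper $m$ we have $m\sigma^2>1/2$, and hence

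$$N/(2m)\le\rho\le 2N/m.\tag{2}$$

When $f\ne0$ and the columns are legal, we adjoin an auxiliary row $\star$ with entries $1-f-\eta\in\{0,1\}$, and extend $G$ accordingly. Legal columns then correspond exactly to the extended zero-one vectors of weight $\lceil pm\rceil$. When $f=0$, every mention of $\star$ should be ignored.

A *class* is a set $P$ of columns on which each of the $m$ rows has exactly $p|P|$ ones. Necessarily $q$ divides $|P|$. Over a given set of columns $x$ we write

$$\langle i,j\rangle=\sum_x(A_{ix}-p)(A_{jx}-p),\qquad \langle i,\eta\rangle=\sum_x(A_{ix}-p)\,\eta_x .$$

We use two standard facts about primes. Fix an even $\ell$.

- **(P1)** For all large $n$, some prime $Q\equiv1\pmod\ell$ satisfies $n\le Q<2n$.
- **(P2)** Every large $M\equiv3\pmod\ell$ is a sum of three primes, each congruent to $1$ modulo $\ell$ and at least $M/4$.

(P1) follows from the prime number theorem in progressions. (P2) is Vinogradov's theorem in progressions. In this form it is the complexity-one case of (Green and Tao 2010), applied to $\ell x+1$, $\ell y+1$ and $M-2-\ell x-\ell y$.

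## The exact design and its properties

### Four ingredients

**Wheels** Order a set $W$ of rows. The *wheel* of this ordering consists of the patterns $w_0,\dots,w_{q-1}$, where the $j$-th entry of $w_t$ is $\lfloor p(j+t)\rfloor-\lfloor p(j+t-1)\rfloor$. By telescoping, each $w_t$ is legal and each row has exactly $a$ ones in the wheel. The wheels of all $|W|!$ orderings form the *complete family* on $W$. It is invariant under permutations of $W$ and contains every legal pattern.

Next we fix the intersections we aim for. Write $\|t\|$ for the distance from $t$ to the nearest integer.

**Lemma 1** (The target). *For proper $m$ there is a symmetric integer matrix $\Gamma=\Gamma(m,N)$, indexed like $G$, with these properties.*

*(a) For distinct ordinary rows, $\Gamma_{ij}\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. For each $i$, all but $O(1)$ values of $j$ satisfy $\Gamma_{ij}=\lceil\mu-2\|(i-j)/m\|\rceil$.*

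*(b) $\Gamma_{i\star}=(1-f)pN-NV/m+O(1)$.*

*(c) For every design with legal columns, $\Gamma-G$ has zero diagonal and zero row sums.*

*Proof.* The number $\mu\binom m2$ is an integer, being a sum of terms $\binom{\text{weight}}2$. Put $D=(m-1)(\mu-\lfloor\mu\rfloor)<m-1$. We build a graph with $Dm/2$ edges. First join all pairs at cyclic distance at most $\lfloor D/2\rfloor$. Fewer than $m$ edges are missing.

If $f\neq0$, take the missing edges from the next cyclic distance. If $f=0$, then $(m-1)\mu=b(pm-1)$, so $D$ is an integer. For even $D$ nothing is missing. For odd $D$ the number $m$ is even, and we add the antipodal pairs. So the graph is regular when $f=0$.

Off the diagonal, let $\Gamma$ be $\lfloor\mu\rfloor$ plus the adjacency matrix. This gives (a). Set $\Gamma_{ii}=b$ and $\Gamma_{\star\star}=(1-f)N$. Choose $\Gamma_{i\star}$ so that row $i$ sums to $\lceil pm\rceil b$, as it does in $G$. When $f=0$ this holds by regularity.

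The $m\times m$ blocks of $\Gamma$ and $G$ both have total $N(p^2m^2+V)$. Hence the sums of row $\star$ agree too, which proves (c). The entries $\Gamma_{i\star}$ differ by at most two, and their mean is $\lceil pm\rceil b-N(p^2m^2+V)/m$. This is (b). □

For distinct indices $i,j,k,l$, possibly including $\star$, the associated *switch* is the matrix

$$(e_i-e_j)(e_k-e_l)^{\mathsf T}+(e_k-e_l)(e_i-e_j)^{\mathsf T}.$$

We denote it by $[ij|kl]$. Suppose two extended columns have supports $R\cup\{i,l\}$ and $R\cup\{j,k\}$, where $R$ avoids all four indices. Replacing them by $R\cup\{i,k\}$ and $R\cup\{j,l\}$ adds $[ij|kl]$ to $G$. It preserves legality and the row sums over these two columns.

**Lemma 2** (Decomposition into switches). *Let $E$ be a symmetric integer matrix with zero diagonal and zero row sums. Fix three indices, called pivots. Then $E$ is a sum of switches, each involving one or two non-pivots, in which a non-pivot $i$ occurs at most $2\sum_j|E_{ij}|$ times.*

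*Proof.* Call the pivots $z_1,z_2,z_3$, and note that the negative of a switch is a switch. For each pair $\{i,j\}$ of non-pivots subtract $E_{ij}[iz_1|jz_2]$. Every non-pivot row is now supported on the pivots. It sums to zero, and its $\ell_1$ norm has not grown. Clear row $i$ with multiples of $[iz_3|z_1z_2]$ and $[iz_2|z_1z_3]$. What remains is a symmetric $3\times3$ matrix with zero diagonal and zero row sums, which must vanish. □

**Lemma 3** (Arrays with blanks). *For a prime $Q\equiv1\pmod\ell$ there is a $(Q+1)\times(Q+1)$ array $H$ over $\mathbb Z_\ell$, blank exactly on the diagonal, such that for $u\ne u'$ the differences $H_{uy}-H_{u'y}$, $y\notin\{u,u'\}$, take every value equally often.*

*Proof.* Choose vectors $v_u$ representing the points of the projective line over $\mathbb F_Q$. Let $H_{uy}$ be the discrete logarithm of $\det(v_u,v_y)$, reduced modulo $\ell$. The ratio $\det(v_u,v_y)/\det(v_{u'},v_y)$ maps the points $y\notin\{u,u'\}$ bijectively onto $\mathbb F_Q^*$. □

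### Cells and sheets

Put $s=100q$. For large $m$, split the rows into $n$ consecutive *cells* of $s$ rows and a final *special set* $S$, where

$$m=sn+|S|,\qquad q\mid n,\qquad 3qs\le|S|<4qs .$$

A *unit* is one cell or the union of two cells. Under the *standard law* on a unit, each of its cells independently receives a uniform pattern of weight $ps$.

We also need three laws, called *fillings*, for a legal pattern on $U\cup S$, where $U$ is a unit or is empty. First draw $\eta$, equal to $1-f$ with probability $f$ and to $-f$ otherwise. Then draw $x\in\{0,1\}^U$ as in the table. Finally give $S$ a uniform pattern of weight

$$p|S|+\eta-\sum_{j\in U}(x_j-p).$$

This weight is an integer. It lies in $[0,|S|]$ because $\min(p,1-p)|S|\ge3s$. Types II and III are never used with two-cell units. Every coordinate has mean $p$, and for $i\in U$, $z\in S$ the weight formula gives the following moments.

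| Type | Law of $x$ on $U$ | $\mathbb E(x_i-p)\eta$ | $\lvert S\rvert\,\mathbb E(x_i-p)(x_z-p)$ |
|---|---|---|---|
| I | independent Bernoulli($p$) bits, independent of $\eta$ | $0$ | $-\sigma^2$ |
| II | one common Bernoulli($p$) bit, independent of $\eta$ | $0$ | $-s\sigma^2$ |
| III | one common bit, Bernoulli($p+\eta/q$) given $\eta$ | $V/q$ | $V/q-s\sigma^2$ |

Type I gives positive probability to every legal pattern on $U\cup S$.

As $m$ varies, only finitely many laws occur, and all their probabilities are rational. Fix an even $\ell$ divisible by $q\cdot s!$ and by all their denominators. Each law is then the image of the uniform law on $\mathbb Z_\ell$ under some map. For the standard law on $U$, call this map $\Phi_U$. When $U$ is one cell, we use its complete family to choose $\Phi_U$ so that each coset of the subgroup of order $q$ is sent to a wheel.

A *sheet* is a set of $\ell^2(Q+1)$ columns. It is specified by a prime $Q\equiv1\pmod\ell$ with $Q\ge n$, a partition of the cells into units, and a type: I, II, III or *plain*. Only type I may have two-cell units.

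To build the sheet, assign distinct rows of $H$ to the units. Each column $y$ of $H$ yields a *bundle* of $\ell^2$ columns, indexed by $(g,h)\in\mathbb Z_\ell^2$. Let $U_y$ be the unit whose row is blank at $y$, or the empty set if there is none.

- A unit $U$ with row $u\ne y$ receives $\Phi_U(H_{uy}+g)$.
- In types I–III, the set $U_y\cup S$ receives the filling of that type, as a function of $h$ alone.
- In a plain sheet, $U_y$ receives $\Phi_{U_y}(h)$, and $S$ is left open for now.

**Lemma 4** (Properties of a sheet).

*(a) On any sheet, each row in a cell has a fraction $p$ of ones. Rows in different cells have $\langle i,j\rangle=0$. All pairs of distinct rows in one cell have the same $\langle i,j\rangle$.*

*(b) In types I–III the columns are legal and every bundle is a class. For $i$ in a cell and $z\in S$, the sums $\langle i,\eta\rangle$ and $\langle i,z\rangle$ are $\ell^2$ times the corresponding expectations under the filling.*

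*(c) In types I–III the contribution to $G$ is invariant under permutations of $S$. It does not depend on the partition into units.*

*(d) A plain sheet splits into groups of $q$ columns, on each of which every cell shows a wheel.*

*Proof.* (a) Take different units with rows $u,u'$. Over the bundles $y\notin\{u,u'\}$, the pair $(H_{uy}+g,H_{u'y}+g)$ is uniform on $\mathbb Z_\ell^2$ by Lemma 3. In each of the other two bundles, one unit depends only on $g$ and the other only on $h$. So $\langle i,j\rangle=0$ across units. Two cells in one unit are independent under both the standard law and type I. Finally, all the laws have mean $p$ and are exchangeable within each cell.

(b) Legality and the class property are immediate. If $i\notin U_y$, then in bundle $y$ row $i$ depends only on $g$, while $S$ and $\eta$ depend only on $h$. Hence only the one bundle with $i\in U_y$ contributes.

(c) The fillings are exchangeable on $S$. Entries with an index in a cell are determined by (a), (b) and the marginal laws on single cells, and none of these depends on the partition. Neither does the diagonal. Each row of the contribution sums to $\lceil pm\rceil$ times its diagonal entry. Row $\star$ therefore determines the common value at $(z,\star)$, and row $z$ then determines the common value at $(z,z')$.

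(d) Take the orbits of $(g,h)\mapsto(g+\ell/q,\,h+\ell/q)$. □

### The construction

Choose $m_0$ so that for $m>m_0$ we have $n\ge2q$ and (P1) applies to $n$. Put $K_0=\max(\ell^2,\,q\cdot m_0!)$. Two further constants, $K_1$ and then $C_0$, are fixed below. The $O(\cdot)$ bounds in Lemma 6 depend on neither.

---

**Algorithm 1** Perfect design

**Input:** a proper $m$, and $N$ with $\rho=\rho(m,N)\ge C_0$.

If $m\le m_0$, take as many complete families on the $m$ rows as fit, fill the remaining columns with wheels, and go to Step 5.

1. Take $Q$ from (P1). Make $K_1,K_2,K_3$ sheets of types I, II, III, where
$$K_3=\Big\lfloor\frac{qN}{m\ell^2}\Big\rfloor,\qquad K_2=\Big\lfloor\frac{\rho|S|+NV/(m\sigma^2)}{s\ell^2}-\frac{K_1}{s}\Big\rfloor-K_3 .$$
Let $T$ be their total number of columns. The units of the type I sheets are chosen in Step 5.

2. Let $N'$ be the least integer with $N'\ge\rho(n-1)$ and $N-T-N'\equiv6\ell^2\pmod{\ell^3}$. Run the algorithm on $(n,N')$. Copy row $c$ of the result to all rows of cell $c$. Call these $N'$ columns *inherited*.

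3. Write $(N-T-N')/\ell^2-3$ as a sum of three primes by (P2). Make a plain sheet for each prime. There are now $N$ columns.

4. Fill $S$ on the inherited and plain columns as follows. Whenever a wheel on $S$ is needed, take an ordering of $S$ used on the fewest columns so far.
   - For each class $P$ returned in Step 2, take a wheel. Put $w_0$ on all of $P$. For each $t\ge1$, put $w_t$ on all columns of $|P|/q$ unused plain groups.
   - Take the remaining groups $q$ at a time. For each such batch take a wheel, and put $w_t$ on all columns of its $t$-th group.
   - Fewer than $q$ groups are left. Put one wheel along the $q$ columns of each.

5. Decompose $E=\Gamma(m,N)-G$ into switches and execute them.

**Output:** the design, with a partition of its columns into classes.

---

**Proposition 1.** *For suitable $K_1$ and $C_0$, Algorithm 1 returns a design with legal columns and $G=\Gamma(m,N)$, partitioned into classes of size at most $K_0m$.*

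We prove this by induction on $m$. In the next two lemmas $m>m_0$, and the proposition is assumed for smaller values.

**Lemma 5** (Everything fits). *If $C_0$ is large in terms of $p$ and $K_1$, then Steps 1–4 can be carried out. They give a design with legal columns, partitioned into classes of size at most $K_0m$.*

*Proof.* We have $\rho|S|/s\ge3q\rho$, while $K_3\ell^2\le2q\rho$ by (2). So $K_2\ge0$ for large $C_0$.

Since $\sigma^{-2}\le2q$, (2) also gives $NV/(m\sigma^2s)\le\rho/100$ and $\rho n\le N/(50q)$. Therefore

$$T\le2n\,(K_1\ell^2+4q\rho+\rho/100)\le10q\rho n\le N/5,\qquad N'\le\rho n+\ell^3\le N/(40q).$$

The recursive call is valid. Indeed $n<m$ is proper, and $N'\equiv N\pmod{\ell^2}$ gives $q\mid N'$. Moreover $pn$ is an integer, so

$$\rho(n,N')=N'/(n-1)\ge\rho\ge C_0 .$$

This inequality is what allows one constant to serve at every level.

At least $N/2$ columns remain for Step 3, which exceeds the $(q-1)N'$ required in Step 4. The integer in Step 3 is congruent to $3$ modulo $\ell$ and is at least $C_0m/(4\ell^2)-3$. So (P2) applies and yields primes that are at least $n$.

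Each inherited or plain column has exactly $psn$ ones on the cells. Any legal pattern on $S$ therefore makes it legal.

The columns that share one chosen wheel in Step 4 form a class. The rows in cells are balanced on each inherited class and each plain group, and the rows of $S$ are balanced by the wheel. These classes and the bundles of Step 1 partition the columns, so all row sums are $pN$. Their sizes are at most $\max(qK_0n,q^2,\ell^2)\le K_0m$. □

**Lemma 6** (The error is sparse). *After Step 4, each row of $E$ belonging to a cell has $\ell_1$ norm $O(1)$. Each row in $S\cup\{\star\}$ has $\ell_1$ norm $O(m)$. The matrix $E$ does not depend on the units of the type I sheets.*

*Proof.* The last claim follows from Lemma 4(c). We bound the entries in four steps.

*Different cells.* Let $i,j$ lie in cells $c\ne d$. By induction and Lemma 4(a),

$$G_{ij}=\Gamma(n,N')_{cd}+p^2(N-N'),$$

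and the last term is an integer. Let $\mu'$ be the average intersection for $(n,N')$. Since $0\le N'-\rho(n-1)\le\ell^3$,

$$\mu'+p^2(N-N')=p^2N-\frac{\sigma^2N'}{n-1}=\mu+O(1/m).$$

Thus $E_{ij}=O(1)$. Also $i/m=c/n+O(1/m)$, and similarly for $j$.

Fix $i$ and apply Lemma 1(a) at both levels. For all but $O(1)$ values of $j$, the entries $\Gamma_{ij}$ and $G_{ij}$ are ceilings of numbers that differ by $O(1/m)$. They can differ only if $\mu-2\|(i-j)/m\|$ is within $O(1/m)$ of an integer. This happens for $O(1)$ values of $j$. So these entries contribute $O(1)$ to the norm of row $i$.

*A cell against $S\cup\{\star\}$.* Let $i$ be in a cell and $z\in S$. On each inherited class, and on all but fewer than $q$ plain groups, row $i$ is balanced while the pattern on $S$ is constant. These columns contribute nothing to $\langle i,\eta\rangle$ or $\langle i,z\rangle$. By Lemma 4(b) and the choice of $K_2,K_3$, over all columns we get

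$$\langle i,\eta\rangle=\ell^2K_3V/q+O(1)=NV/m+O(1),$$

$$|S|\,\langle i,z\rangle=\ell^2K_3V/q-\sigma^2\ell^2\big(K_1+s(K_2+K_3)\big)+O(1)=-\sigma^2\rho|S|+O(1).$$

Now $G_{iz}=p^2N+\langle i,z\rangle=\mu+O(1)$ and $G_{i\star}=(1-f)pN-\langle i,\eta\rangle$. Lemma 1 gives $E_{iz},E_{i\star}=O(1)$.

*Inside a cell.* By Lemma 4(a) and Step 2, the off-diagonal entries of $G$ inside a cell are equal. So those of $E$ differ by at most one. Row $i$ of $E$ sums to zero, and its entries outside the cell have total size $O(1)$. Hence the entries inside are $O(1)$.

*Inside $S\cup\{\star\}$.* In Step 4, the numbers of columns on which the orderings of $S$ are used differ by at most $K_0m$. Together with Lemma 4(c), this shows that the entries $E_{z\star}$ agree up to $O(m)$, and so do the entries $E_{zz'}$ with $z\neq z'$. In each of these rows the entries against cells have total size $O(m)$. The zero sum of row $\star$ gives $E_{z\star}=O(m)$. The zero sum of row $z$ then gives $E_{zz'}=O(m)$. □

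*Proof of Proposition 1.* Suppose first that $m\le m_0$. Only $O(1)$ columns lie outside the complete families, so $G$ is invariant under permutations of the $m$ rows up to $O(1)$. By Lemma 1, all entries of $E$ are $O(1)$. By Lemma 2, $E$ is a sum of $O(1)$ switches.

Because $m$ is proper, an extended legal column has at least two ones and two zeros. A complete family therefore contains the two columns needed for any switch. For large $C_0$ there are enough complete families to execute each switch in its own. The families and the remaining wheels are classes of size at most $K_0$.

Now let $m>m_0$. Apply Lemma 2 with pivots in $S$. Each switch touches at most two cells. By Lemma 6, each cell is touched by $O(1)$ switches, and $O(m)$ switches touch no cell. Assign the latter evenly to the $n$ cells. Every switch now has one or two associated cells, and every cell has $O(1)$ associated switches.

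Color the switches greedily so that switches of one color have disjoint sets of associated cells. The number of colors is bounded by a constant independent of $K_1$ and $C_0$. Let $K_1$ be that constant. Then choose $C_0$ large enough for Lemma 5 and for the case $m\le m_0$.

Give each color its own type I sheet. Its units are the cell sets of the switches of that color, together with the remaining single cells. By Lemma 6 this choice leaves $E$ unchanged.

A switch with unit $U$ has all its indices in $U\cup S\cup\{\star\}$. In the bundle where $U$ is blank, the columns with $g=0$ agree outside this set and show every legal pattern on $U\cup S$. So they include two columns on which the switch can be executed. Different switches use different bundles, and each bundle remains a class. After all the switches, $G=\Gamma$. □

**Theorem 1** (formally stated). *For every rational $p\in(0,1)$ there is $C_p$ such that a perfect design with $m$ bootstraps of size $pN$ exists whenever $m\ge2$, $N\ge C_pm$ and $pN$ is an integer. For fixed $p$, it can be constructed deterministically in time polynomial in $N$.*

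*Proof.* Values of $m$ that are not proper were handled earlier. Otherwise take $C_p=2C_0$ and apply (2), Proposition 1 and Lemma 1(a). The algorithm makes one recursive call per level, to depth $O(\log m)$. All its primes are at most $N$, so they and their discrete logarithm tables can be found by direct search. □

## Better than every other design

Let the pool consist of $N$ i.i.d. samples, and let $(X,Y)$ be an independent test point. The learner $\varphi$ is symmetric in its $b$ training samples, or receives them in random order. Any internal randomness is independent across calls. We assume that $Y$ and $\varphi(X;L)$ are square integrable.

Write $\mathbb S(A)$ for the mean square error of $\frac1m\sum_i\varphi(X;L_i)$. Write $\mathbb S_{\mathfrak I}$ for that of ideal-bagging with $m$ independent bootstraps. Let $\gamma(k)$ be the covariance of two predictors whose bootstraps share $k$ samples, conditional on $X$ and then averaged over $X$. Extend $\gamma$ to $[0,b]$ by linear interpolation.

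**Theorem 2** (formally stated). *Let $N\ge C_pm$. For every learner and distribution,*

$$\min_A\ \mathbb S(A)=\mathbb S_{\mathfrak I}+\Big(1-\frac1m\Big)\gamma(\mu),$$

*with $\mu$ as in (1). The minimum is over all designs, including random ones and ones tailored to the learner and distribution, provided they are independent of the samples and the learner's randomness. A fixed design attains it for all learners and distributions if and only if it is perfect. Bagging with independent uniform $b$-subsets is strictly worse unless $\gamma\equiv0$.*

*Proof.* Each predictor has the same marginal law under every design. Hence

$$\mathbb S(A)-\mathbb S_{\mathfrak I}=\frac1{m^2}\sum_{i\ne j}\gamma(G_{ij}).$$

The decomposition of Hoeffding (1948) gives $\gamma(k)=\sum_{j=1}^b\binom kj\tau_j$ at integers $k$, with all $\tau_j\ge0$. So $\gamma$ is convex and nondecreasing. In particular, the monotonicity assumed by Papakonstantinou, Xu, and Cao holds automatically, in the weak sense, for i.i.d. samples.

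The total intersection is the sum over columns of $\binom{\text{weight}}2$. As in their Lemma 1, the average intersection is therefore at least $\mu$, with equality exactly when all columns are legal. Jensen's inequality now gives the lower bound for fixed designs, and averaging gives it for random ones. A perfect design attains it, since $\gamma$ is linear between $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$. Such a design exists by Theorem 1.

For the converse, take independent uniform $\pm1$ labels. The learner $\sum y_i$ has $\gamma(k)=k$, so optimality forces legal columns. The learner $\sum_{i<j}y_iy_j$ has $\gamma(k)=\binom k2$, so optimality then forces the intersections to differ by at most one.

Finally, under bagging all bootstraps coincide with positive probability. If $\gamma\not\equiv0$, that outcome is strictly worse, since $\gamma(\mu)\le(\mu/b)\gamma(b)<\gamma(b)$. □

Perfect designs also minimize the largest intersection. For $N\ge C_pm$ its least possible value is exactly $\lceil\mu\rceil$, so the counting bound of Johnson (1962) for constant-weight codes is attained.

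### The range cannot be improved in order

**Proposition 2.** *If $N\ge8/\sigma^4$ and $m>2N$, there is no perfect design.*

*Proof.* Suppose there is one. The $m\times m$ matrix with entries $\langle i,j\rangle=G_{ij}-p^2N$ is positive semidefinite of rank at most $N$. Its diagonal entries equal $\beta=\sigma^2N$. By (1), $|\mu-p^2N|\le N/(4(m-1))\le1$, so its other entries have absolute value at most $2$.

The squared trace is at most the rank times the squared Frobenius norm. Hence $m^2\beta^2\le N(m\beta^2+4m^2)$. Since $\beta^2\ge8N$, this gives $m\le2N$, a contradiction. □

### Block designs and Hadamard designs

A $2$-$(v,k,\lambda)$ design is a list of $k$-subsets of $v$ points, repetitions allowed, that covers each pair exactly $\lambda$ times.

**Corollary 1** (Fisher's bound up to a constant). *Let $k=pv\ge2$ be an integer. Suppose that $\lambda(v-1)/(k-1)$ and $B=\lambda v(v-1)/(k(k-1))$ are integers, and that $B\ge C_pv$. Then a $2$-$(v,k,\lambda)$ design exists.*

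*Proof.* Apply Theorem 1 with $m=v$ and $N=B$. Here $pN=\lambda(v-1)/(k-1)$ is an integer, $f=0$, and $\mu=\lambda$. So every column has weight $k$, and every two rows meet in $\lambda$ columns. Read the columns as blocks. □

The Hadamard conjecture is equivalent to the existence of a $2$-$(4t-1,2t-1,t-1)$ design for every $t\ge2$. It is the case $C=1$ of the next statement.

**Corollary 2** (Hadamard designs up to a bounded multiple). *There is an absolute constant $C$ such that a $2$-$(4t-1,\,2t-1,\,C(t-1))$ design exists for every $t\ge2$.*

*Proof.* Take an even $C\ge2C_{1/2}$. Apply Theorem 1 with $p=1/2$, $m=4t$ and $N=C(4t-1)$. Then $\mu=C(2t-1)/2$ is an integer, so all pairs of rows are at Hamming distance $2Ct$.

Complement every column whose last entry is zero. This preserves the distances and the column weights $2t$. Now delete the last row, which is all ones. The columns have weight $2t-1$. The rows have weight $N-2Ct=C(2t-1)$, so any two meet in $C(2t-1)-Ct=C(t-1)$ columns. □

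## Conclusions and future work

At a fixed rational sampling rate, the optimal choice of bootstraps for averaging is now known exactly, for every number of predictors up to a constant fraction of the sample size. It does not depend on the learner, and it can be constructed in polynomial time.

The constant $C_p$ from our proof is very large, and we make no empirical claim. The optimality concerns equal-weight averaging under mean square error, and does not cover majority votes or data-dependent bootstraps.

Two existence questions remain. The first is how small $C_{1/2}$ can be, which leads toward the Hadamard conjecture itself. The second is whether one constant works for all rates in a compact subinterval of $(0,1)$. Our cells use the denominator of $p$ in an essential way, so that would need a further idea.
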